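\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\gen}{\mathrm{gen}}

\begin{document}

\title{High-Probability Generalization and Information Density Moments from Mutual Information Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single-draw generalization bounds depend mildly on the confidence level when high moments of the information density are controlled, and poorly when only its mean is. We show that control of the mean under every data distribution can always be upgraded to control of all moments, and we determine the price.

Suppose that an algorithm on $n$ samples has mutual information at most $k$ under every distribution. We construct a rule that inspects $O(n^2)$ samples, knows neither the distribution nor the loss, and withholds the hypothesis with small constant probability. The information density of the released output has exponential tails. For $\log n\le k\le\sqrt n$ and every $\sigma$-subgaussian loss, the generalization error of a released hypothesis is $O(\sigma\sqrt{(k^2+\log(1/\delta))/n})$ with confidence $1-\delta$.

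Converse bounds show that the $n^2$ samples and the square on $k$ are necessary up to logarithmic factors, and that the best attainable $m$th moment norm has order $kn^{1-1/m}$. Bounded $\alpha$-mutual information is much more expensive. For fixed $\alpha\in(1,2]$, the necessary and sufficient number of samples grows as $\exp(\Theta((\alpha-1)k))$.
\end{abstract}

\section{Introduction}

Since the work of Russo and Zou~\cite{russo} and Xu and Raginsky~\cite{xu}, many information measures have been used to bound the generalization error of learning algorithms. The stronger the measure, the better the resulting tail bound. This leaves open whether asking for a stronger measure restricts what can be learned.

To state the question, let $\mathcal Z$ be an instance space and $\mathcal W$ a hypothesis space. Both are finite, but none of our upper bounds depends on their sizes. An algorithm $A(w|z^n)$ draws a hypothesis $W$ from $n\ge2$ training samples $Z^n$, which are i.i.d.\ according to $P_Z$. For a loss $\ell$ such that $\ell(w,Z)$ is $\sigma$-subgaussian under $P_Z$ for each $w$, put
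\[
\gen(w,z^n)=\frac1n\sum_{i=1}^n\ell(w,z_i)-\E[\ell(w,Z)].
\]
The information density is $\imath(w,z^n)=\log(A(w|z^n)/P_W(w))$, with natural logarithms. Its mean is $I(W;Z^n)$, and $M_m(W;Z^n)$ denotes the $m$th root of its $m$th absolute central moment.

If only $I(W;Z^n)$ is known, the bound on $|\gen|$ that holds with probability $1-\delta$ grows as $\delta^{-1/2}$, and this is tight~\cite{bassily}. Hellstr\"om and Durisi~\cite[Sec.~III-A]{hd} showed that higher moments help:
\begin{equation}\label{eq:hd}
|\gen(W,Z^n)|\le\sqrt{\frac{2\sigma^2}{n}\Big(I(W;Z^n)+\frac{M_m(W;Z^n)}{(\delta/2)^{1/m}}+\log\frac4\delta\Big)}.
\end{equation}
The growth drops to $\sqrt{\log(1/\delta)}$ if one controls Sibson's $\alpha$-mutual information for some $\alpha>1$~\cite{esposito},
\[
I_\alpha(Z^n;W)=\frac{\alpha}{\alpha-1}\log\sum_w\|A(w|\cdot)\|_\alpha .
\]
Here the norm is taken under the law of the data. This quantity is nondecreasing in $\alpha$ and tends to the maximal leakage as $\alpha\to\infty$.

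These bounds and their refinements~\cite{hd2,liu} take the tail behavior of $\imath$ as an assumption. Tail bounds on $\imath$ have been derived from differential privacy~\cite{rogers,lampert}, which is itself a strong requirement. Three earlier results are closest to the question of deriving them from mutual information. Bassily \emph{et al.}~\cite[App.~B]{bassily} boost the confidence of a low-information learner by validating a known loss, which does not control $\imath$. Bun \emph{et al.}~\cite{bun} convert between approximate max-information, privacy and replicability with near-quadratic overhead, in the regime where $\imath$ is already below a constant with high probability. Finally, a class of total binary classifiers is learnable with sublinear mutual information exactly when it is privately learnable~\cite{zoo}. That equivalence passes through the Littlestone dimension and discards the original algorithm.

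\paragraph*{Contributions}
We say that $A$ \emph{has information at most $k$}, where $k\ge1$, if
\begin{equation}\label{eq:k}
I(W;Z^n)\le k\qquad\text{for every distribution }P_Z\text{ on }\mathcal Z.
\end{equation}
This is the notion of~\cite{bassily}, required for all distributions rather than only realizable ones. A \emph{release rule} sees $W$ and $N\ge n$ i.i.d.\ samples $Z^N$, the first $n$ of which are the training samples. It outputs either $V=W$ or the abstention symbol $V=\bot$. It may depend on $A$, but not on $P_Z$, $\ell$ or $\delta$.

Fix $\eta\in(0,1)$, let $\kappa=k/\eta$, and choose $\lambda\in[1,9\kappa]$. For every $A$ satisfying~\eqref{eq:k}, we construct a release rule on $N\approx n^2e^\lambda$ samples that abstains with probability at most $\eta$ under every $P_Z$. For $\log n\le\kappa\le\lambda\sqrt n$, with probability at least $1-\delta$, either it abstains or
\begin{equation}\label{eq:gen}
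|\gen(W,Z^n)|\le c\,\sigma\sqrt{\frac1n\Big(\frac{\kappa^2}{\lambda}+\log\frac1\delta\Big)}.
\end{equation}
Throughout, $c$ denotes an absolute constant whose value may change between occurrences. Without any restriction on $\kappa$, and for all $m\ge1$,
\begin{equation}\label{eq:mom}
I(V;Z^N)+M_m(V;Z^N)\le c\,k\Big(\frac n\eta\Big)^{1-1/m}+\frac{c\,m\kappa}{\lambda}.
\end{equation}
Moreover, for $\alpha\in(1,2]$,
\begin{equation}\label{eq:alpha}
I_\alpha(Z^N;V)\le36n\kappa\qquad\text{whenever }\lambda\ge18(1-1/\alpha)\kappa.
\end{equation}
Taking $\lambda=1$, we see that $O(n^2)$ samples turn a bound on the mean of $\imath$ into bounds on all its moments.

For fixed $\eta\le1/8$, we prove four converses.
\begin{itemize}
\item Any analogue of~\eqref{eq:gen} or~\eqref{eq:mom} that is polynomial in $n$, $k$ and $\log(1/\delta)$ needs $N=\Omega(n^2/\log n)$.
\item The term $\kappa^2/\lambda$ in~\eqref{eq:gen} is optimal up to a constant for $\log n\le\lambda\le k/80$.
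\item The bound~\eqref{eq:mom} is optimal up to a constant for $m\le n$ and $N\le e^{k/20}$.
\item The exponential sample size in~\eqref{eq:alpha} is necessary for $1-1/\alpha\ge16/n$. This holds even for a binary classification problem in which $A$ may be replaced by any other learner.
\end{itemize}
Thus the moment assumption in~\eqref{eq:hd} costs only a polynomial overhead, whereas an assumption on $I_\alpha$ of fixed order can cost an exponential one.

\section{Bounds via a Loomis--Whitney Inequality}

If $P_Z$ were known, we could withhold $W$ whenever $\imath$ is large. However, $\imath$ involves the marginal $P_W$, and the rule cannot compute it. We instead compare $A$ with several data-dependent priors, each of which ignores part of the sample. The next theorem explains why this suffices.

\begin{thm}\label{thm:lw}
Let $d\ge2$ and $\alpha=d/(d-1)$. Let $Q_1,\dots,Q_d$ be probability kernels from $\mathcal Z^N$ to $\mathcal W$ such that each of the $N$ samples is ignored by at least one of them. If $b\ge0$ satisfies $b(w|z^N)^d\le e^K\prod_jQ_j(w|z^N)$, then, under every $P_Z$,
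\[
\sum_w\|b(w|\cdot)\|_\alpha\le e^{K/d}.
\]
\end{thm}

\begin{IEEEproof}
We use Finner's form of the Loomis--Whitney inequality~\cite{finner}. It states that if each of a family of independent variables enters at most $D$ of the nonnegative functions $f_j$, then $\E\prod_jf_j^{1/D}\le\prod_j(\E f_j)^{1/D}$. With $D=d-1$, this gives
\[
\|b(w|\cdot)\|_\alpha\le e^{K/d}\prod_j\big(\E Q_j(w|Z^N)\big)^{1/d}\le\frac{e^{K/d}}{d}\sum_j\E Q_j(w|Z^N).
\]
Now sum over $w$.
\end{IEEEproof}

In the rest of this section we suppress data arguments and write, for example, $A(W)$ for $A(W|Z^n)$. With $\log^+=\max\{\log,0\}$, the inequality $\log^+x\le x/e$ shows that
\begin{equation}\label{eq:plus}
\E_P[\log^+(Q/P)]\le1/e,\qquad \E_P[\log^+(P/Q)]\le D(P\|Q)+1.
\end{equation}

\subsection{Two Families of Data-Dependent Priors}

It is known that leave-one-out stability implies small mutual information~\cite{raginsky,feldman}. Our first lemma is a converse under~\eqref{eq:k}. Its proof adapts the minimax argument behind the redundancy--capacity theorem.

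\begin{lem}\label{lem:loo}
Assume~\eqref{eq:k} and let $N\ge n$. There are kernels $Q_1,\dots,Q_n$ from $\mathcal Z^N$ to $\mathcal W$, with $Q_i$ ignoring $Z_i$, such that for every $P_Z$,
\[
\sum_{i=1}^n\E\log^+\frac{A(W)}{Q_i(W)}\le4nk\,e^{n^2/N}.
\]
\end{lem}

\begin{IEEEproof}
Fix a multiset $S$ of $N-1$ instances. For $z\in\mathcal Z$, form a training set $Y$ by putting $z$ in a uniformly random position and filling the other positions from $S$ without replacement. Let $F_S(z,Q)=\E\,D(A(\cdot|Y)\|Q)$.

Given any distribution $\nu$ on $\mathcal Z$, we apply~\eqref{eq:k} to the mixture that draws from $\nu$ with probability $1/n$ and otherwise draws a uniform entry of $S$. Consider the event that exactly one of $n$ draws comes from $\nu$ and that the others use distinct entries of $S$. Its probability is
\[
p=\Big(1-\frac1n\Big)^{n-1}\prod_{j=0}^{n-2}\Big(1-\frac j{N-1}\Big)\ge e^{-1-n^2/N},
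\]
where we used $-\int_0^v\log(1-u)\,du\le v^2$ for $v\le1$. On this event the training set has the law of $Y$ with $z\sim\nu$. Mutual information is the mean of the nonnegative quantity $D(A(\cdot|Z^n)\|P_W)$. Hence $p\,\E_\nu F_S(z,P_W)\le k$, where $P_W$ is the marginal under the mixture.

It follows that $\max_\nu\min_Q\E_\nu F_S(z,Q)\le k/p$. The objective is linear in $\nu$, and convex and lower semicontinuous in $Q$. By the minimax theorem, some $Q_S$ satisfies $F_S(z,Q_S)\le k/p$ for all $z$.

Let $Q_i$ be $Q_S$ for the multiset $S$ of all samples other than $Z_i$. By exchangeability, $\sum_i\E\,D(A(\cdot|Z^n)\|Q_i)\le nk/p$. The claim follows from~\eqref{eq:plus} and $k\ge1$.
\end{IEEEproof}

The second lemma says that $W$ can be predicted from fresh data together with only a few of the training samples. Let $s=\lceil ne^\lambda\rceil$ and $N=ns$. Arrange $Z^N$ in an $n\times s$ array $\tilde Z$ whose first column is $Z^n$. For $u\in[s]^n$, let $\tilde Z(u)$ be the training set that takes entry $u_i$ from row $i$. For $C\subseteq[n]$, let $R_C(w)$ be the average of $A(w|\tilde Z(u))$ over all $u$ with $\{i:u_i=1\}=C$. Then $R_C$ ignores the training samples outside $C$.

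The array is a supersample in the sense of~\cite{sz}. The idea of resampling from the posterior and bounding the overlap comes from proofs of the spread lemma, in particular~\cite{mossel}.

\begin{lem}\label{lem:core}
Assume~\eqref{eq:k}. There is a random set $C\subseteq[n]$, jointly distributed with $(W,\tilde Z)$, such that
\[
\E|C|\le\frac{2k}\lambda,\qquad\E\log^+\frac{A(W)}{R_C(W)}\le3k.
\]
\end{lem}

\begin{IEEEproof}
Let $\bar A(w)=s^{-n}\sum_uA(w|\tilde Z(u))$. Then $\bar A=\sum_C\pi(C)R_C$, where $\pi$ is the law of $\{i:u_i=1\}$ for uniform $u$. Given $(W,\tilde Z)$, draw $u$ with probability proportional to $A(W|\tilde Z(u))$, and set $C=\{i:u_i=1\}$. The conditional law of $C$ is $\pi(C)R_C(W)/\bar A(W)$, so
\begin{equation}\label{eq:ratio}
\E\big[\bar A(W)/R_C(W)\big]\le1.
\end{equation}

Now permute each row independently and uniformly. This leaves $\bar A$ unchanged. It produces an array $\hat Z$ in which the positions $U$ of the training samples are uniform and independent of $\hat Z$. Therefore
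\[
\E\log\frac{A(W)}{\bar A(W)}=I(W;U|\hat Z)\le I(W;U,\hat Z)=I(W;Z^n)\le k.
\]
Together with~\eqref{eq:plus} and~\eqref{eq:ratio}, this bounds $\E\log^+(A(W)/R_C(W))$ by $k+2\le3k$.

The same permutations send $u$ to a draw $U'$ from the posterior of $U$ given $(W,\hat Z)$, conditionally independent of $U$. Thus $C=\{i:U_i'=U_i\}$ and $I(U;U')\le I(U;W,\hat Z)\le k$. The Donsker--Varadhan formula gives
\[
\lambda\,\E|C|\le I(U;U')+n\log\Big(1+\frac{e^\lambda-1}{s}\Big)\le k+1\le 2k.
\]
\end{IEEEproof}

\subsection{The Release Rule}

Keep $N=n\lceil ne^\lambda\rceil$, and set $r=\lfloor6\kappa/\lambda\rfloor$ and $d=r+2$. Since $1\le\lambda\le9\kappa$, we have $d\le\min\{8\kappa,24\kappa/\lambda\}$. The rule releases $W$ if some $C\subseteq[n]$ with $|C|\le r$ satisfies
\begin{equation}\label{eq:rule}
A(W)\le e^{9\kappa}R_C(W)\qquad\text{and}\qquad A(W)^{|C|}\le e^{18n\kappa}\prod_{i\in C}Q_i(W).
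\end{equation}
Let $b_C(w)$ equal $A(w)$ when $w$ satisfies~\eqref{eq:rule} for the set $C$, and zero otherwise.

\begin{thm}\label{thm:main}
Assume~\eqref{eq:k} and let $\alpha=d/(d-1)$. Under every $P_Z$, the rule abstains with probability at most $\eta$,
\begin{equation}\label{eq:bC}
\sum_w\|b_C(w)\|_\alpha\le e^{27n\kappa/d}\qquad\text{for all }|C|\le r,
\end{equation}
and $I_\alpha(Z^N;V)\le36n\kappa$.
\end{thm}

\begin{IEEEproof}
Take $C$ from Lemma~\ref{lem:core}. Since $n^2/N\le1/e$, the sum in Lemma~\ref{lem:loo} is at most $6nk$. By Markov's inequality, the condition $|C|\le r$ and the two conditions in~\eqref{eq:rule} each fail with probability at most $\eta/3$.

For~\eqref{eq:bC}, consider the following $d$ kernels: $R_C$, the $Q_i$ with $i\in C$, and $d-1-|C|\ge1$ copies of $A$. A training sample outside $C$ is ignored by $R_C$. A training sample $i\in C$ is ignored by $Q_i$. All remaining samples are ignored by $A$. By~\eqref{eq:rule}, $b_C^d$ is at most $e^{27n\kappa}$ times the product of these kernels, so Theorem~\ref{thm:lw} applies.

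Given the data, $w$ is released with probability at most $\sum_Cb_C(w)$. The symbol $\bot$ contributes at most one to the sum defining $I_\alpha$. Hence
\[
I_\alpha(Z^N;V)\le d\log\big(1+2^ne^{27n\kappa/d}\big)\le27n\kappa+8\kappa(n+1)\log2\le36n\kappa.
\]
\end{IEEEproof}

\subsection{Bounds on the Information Density}

\begin{cor}
The release rule satisfies~\eqref{eq:mom} and~\eqref{eq:alpha} under every $P_Z$.
\end{cor}

\begin{IEEEproof}
For~\eqref{eq:alpha}, put $\beta=1-1/\alpha\le1/2$. The assumption on $\lambda$ gives $r\le1/(3\beta)$. If $\beta\le1/3$, then $d=r+2\le1/\beta$. If $\beta>1/3$, then $r=0$ and again $d\le1/\beta$. So $\alpha\le d/(d-1)$, and~\eqref{eq:alpha} follows from Theorem~\ref{thm:main} by monotonicity.

For~\eqref{eq:mom}, let $B$ be the kernel of $V$, let $\imath=\imath(V,Z^N)$, and take $\alpha=d/(d-1)$. H\"older's inequality gives $\E[B(v)^{1+1/d}]\le P_V(v)^{1/d}\|B(v)\|_\alpha$. Consequently
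\[
\E e^{\imath/d}\le\sum_v\|B(v)\|_\alpha\le e^{36n\kappa/d}.
\]
Since also $\E e^{-\imath}\le1$, we obtain
\[
\Prb\big[|\imath|>36n\kappa+t\big]\le2e^{-t/d}\qquad(t\ge0).
\]
Next, $V$ is a function of $W$ and one bit, so $I(V;Z^N)\le k+\log2$. By~\eqref{eq:plus}, $\E|\imath|\le3k$. Splitting $|\imath|$ into $\min\{|\imath|,36n\kappa\}$ and the excess yields
\[
\|\imath\|_m\le(3k)^{1/m}(36n\kappa)^{1-1/m}+2dm.
\]
Finally, $I+M_m\le3\|\imath\|_m$ and $d\le24\kappa/\lambda$.
\end{IEEEproof}

\subsection{A Single-Draw Bound}

An information bound of order $n\kappa$ is too large to give a useful estimate on $n$ training samples. The structure of~\eqref{eq:rule} lets us charge that cost to the few samples in $C$ only.

\begin{cor}
Suppose that $\log n\le\kappa\le\lambda\sqrt n$. For every $P_Z$, every $\sigma$-subgaussian loss and every $\delta\in(0,1)$, the probability that $W$ is released and violates~\eqref{eq:gen} is at most $\delta$.
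\end{cor}

\begin{IEEEproof}
Write $\xi_i(w)=\ell(w,Z_i)-\E\ell(w,Z)$. Let $\Gamma\le(n+1)^r$ be the number of sets $C$ with $|C|\le r$, and put $L=\log(4\Gamma/\delta)$. Fix such a set, and let $E_C$ be the event~\eqref{eq:rule}.

We have $b_C\le e^{9\kappa}R_C$, and $R_C$ is independent of the training samples outside $C$. The subgaussian tail bound therefore gives
\[
\Prb\Big[E_C,\ \Big|\sum_{i\in[n]\setminus C}\xi_i(W)\Big|>u_1\Big]\le2\exp\Big(9\kappa-\frac{u_1^2}{2n\sigma^2}\Big).
\]
If $C$ is nonempty, H\"older's inequality with exponents $d/(d-1)$ and $d$, followed by~\eqref{eq:bC}, gives
\[
\Prb\Big[E_C,\ \Big|\sum_{i\in C}\xi_i(W)\Big|>u_2\Big]\le e^{27n\kappa/d}\Big(2e^{-u_2^2/(2r\sigma^2)}\Big)^{1/d}.
\]
Choose $u_1^2=2n\sigma^2(9\kappa+L)$ and $u_2^2=2r\sigma^2(27n\kappa+dL)$. Each probability is then at most $\delta/(2\Gamma)$. By a union bound, a released hypothesis has $n|\gen|\le u_1+u_2$ outside an event of probability $\delta$.

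The assumptions imply that $rd\le144n$, and that each of $1$, $\kappa$, $r\kappa$ and $\log\Gamma$ is at most $c\kappa^2/\lambda$. Hence $u_1^2+u_2^2\le c\,n\sigma^2(\kappa^2/\lambda+\log(1/\delta))$.
\end{IEEEproof}

\subsection{Remarks on the Release Rule}

A weaker guarantee is available for every $N\ge n$. Release $W$ when $\sum_{i\le n}\log(A(W)/Q_i(W))\le4n\kappa e^{n^2/N}$. By Lemma~\ref{lem:loo}, this rule abstains with probability at most $\eta$. Theorem~\ref{thm:lw}, applied to $A,Q_1,\dots,Q_n$, gives
\[
I_{1+1/n}(Z^N;V)\le6n\kappa\,e^{n^2/N}.
\]
Theorem~\ref{thm:conv} below shows that exponential growth in $n^2/N$ does occur.

No sample size suffices for maximal leakage, as a variant of the point-function example in~\cite{bassily} shows. Let $A$ output $Z_1$ if $Z_1=Z_2$, and a null hypothesis otherwise. Its output entropy is at most $3/e$. A rule with $\eta\le1/2$ must release $z$ on the constant sample $(z,\dots,z)$ with probability at least $1/2$. Its maximal leakage under the uniform distribution is therefore at least $\log(|\mathcal Z|/2)$.

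Simpler methods exist for narrower goals. A single known loss can be checked on held-out data. For bounded losses, one can withhold $W$ when the conditional information density of~\cite{hd2} is large, since it is computable from $2n$ samples. Our rule covers all subgaussian losses at once and controls $\imath$ itself. We make no claim of computational efficiency.

\section{Converse Bounds via Secret Sharing}

Both of our converses build two families of distributions that $N$ samples can hardly tell apart. Under the first, the algorithm must produce an output. Under the second, the same output occasionally reveals a large amount of information.

\subsection{Moments and Single-Draw Bounds}

\begin{thm}\label{thm:conv}
Let $n,N,r,J$ be integers with $4\le n\le N$, $1\le r\le n$ and $1\le J\le\max\{n,e^{n^2/(16N)}\}$. Let $k\ge20r\log N$. There is an algorithm $A$ on $n$ samples, with information at most $k$, that has the following properties.
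\begin{enumerate}
\item[(a)] Let $V$ be the output of any algorithm on $N$ samples whose law is within total variation distance $1/2$ of the law of $W$ under every distribution. Then, under some $P_Z$,
\[
\Prb\big[\imath(V,Z^N)>kJ/12\big]\ge1/(8J).
\]
\item[(b)] For every release rule on $N$ samples that always abstains with probability at most $1/2$, there are a distribution $P_Z$ and a $\sigma$-subgaussian loss such that
\[
\Prb\Big[V\ne\bot,\ \gen(W,Z^n)\ge\frac{\sigma\sqrt{rkJ}}{5n}\Big]\ge\frac1{4J}.
\]
\end{enumerate}
\end{thm}

The first three converses of the introduction follow by choosing $r$ and $J$.
\begin{itemize}
\item Take $r=1$ and $J=\lfloor e^{n^2/(16N)}\rfloor$. Then $I+M_2\ge k\sqrt J/96$, and the generalization error at $\delta=1/(5J)$ is at least $\sigma\sqrt{kJ}/(5n)$. For $N\le n^2$ we may take $k=40\log n$. Polynomial bounds then force $J$ to be polynomial in $n$, so $N=\Omega(n^2/\log n)$.
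\item Take $N=n\lceil ne^\lambda\rceil$ with $\log n\le\lambda\le k/80$ and $k\le\lambda\sqrt n$, so that $\lambda\le\log N\le4\lambda$. With $J=n$ and $r=\lfloor k/(20\log N)\rfloor$, the error is at least $\sigma k/(64\sqrt{n\lambda})$ with probability at least $1/(4n)$. This matches~\eqref{eq:gen} at $\delta=1/(5n)$.
\item Take $r=1$ and $J=n$. Then $I+M_m\ge\|\imath\|_m\ge kn^{1-1/m}/96$. This matches~\eqref{eq:mom}, because $m\le2n^{1-1/m}$ for $1\le m\le n$.
\end{itemize}

For the proof, set $q=8N^2$ and $g=\lfloor e^{kJ/(8r)}\rfloor$. Then $g\ge32$ and $\log g\ge kJ/(9r)$. An instance consists of a \emph{type} $a\in[q]$, a \emph{payload} $y\in[g]^J$, and a \emph{tag}. A \emph{table} $x$ assigns a payload $x_a$ to each type. Writing $d_H$ for Hamming distance, we say that $(a,y)$ \emph{fits} $x$ if $d_H(y,x_a)\le1$.

The tags will allow $n$ samples to certify that the payloads stay close to one table, while revealing nothing further about that table to $N$ samples.

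\begin{lem}\label{lem:graph}
There are a finite set of tags and a graph on the instances, with no edges between instances of equal type, such that the following hold.
\begin{enumerate}
\item[(i)] For each table $x$ there is a random tagging of the pairs $(a,y)$ that fit $x$, under which any two of different types are adjacent.
\item[(ii)] For any $N$ pairs of distinct types, the joint law of their tags is the same for all tables that they fit.
\item[(iii)] For every $P_Z$ there is a table $\bar x$ such that, with $(a_1,y_1)$ the type and payload of $Z_1$,
\[
\Prb\big[Z^n\text{ is a clique},\ d_H(y_1,\bar x_{a_1})>2\big]\le2\min\big\{1/n,\ e^{-n^2/(16N)}\big\}.
\]
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Say that two instances \emph{conflict} if they have the same type and their payloads are at distance greater than two. A tag has two parts, which are generated independently. Two instances of different types are adjacent if they pass the tests of both parts. Each part gives one of the bounds in (iii).

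\emph{First part.} We use the parity constraint of Popescu and Rohrlich~\cite{pr}. There is one test for each choice of types $a<a'$, payloads $y^0,y^1$ at distance greater than two, and payloads $\tilde y^0,\tilde y^1$ at distance greater than two. Instances with type and payload $(a,y^\mu)$ or $(a',\tilde y^\nu)$ carry a bit for this test. Two such instances pass if their bits sum to $\mu\nu$ modulo two.

At most one $(a,y^\mu)$ and at most one $(a',\tilde y^\nu)$ fit a given table. In the tagging, we draw their bits uniformly, subject to the constraint if both exist, and independently across tests. A single observed bit is uniform, and an observed pair is uniform subject to its constraint. This gives (i) and (ii) for the first part.

The four constraints of a test sum to $0=1$. Hence, given two conflicting pairs of instances, at least one of the four edges between them is missing.

Now draw $n$ types independently from $P_Z$. For the $i$th type, draw two independent instances $Z_i^0,Z_i^1$ conditionally on that type. For uniform $U\in\{0,1\}^n$, the samples $Z_i=Z_i^{U_i}$ are i.i.d.\ according to $P_Z$. Let $D$ be the set of $i$ for which $Z_i^0$ and $Z_i^1$ conflict.

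Given all the pairs, consider the patterns $U_D$ that can produce a clique. On any two coordinates, they omit one of the four possible values. By Sauer's lemma~\cite{sauer}, such a family has at most $|D|+1$ members. Therefore
\[
\E\big[|D|\,1\{Z^n\text{ is a clique}\}\big]\le\max_{t\in\mathbb N}\,t(t+1)2^{-t}=3/2.
\]
By symmetry, $\Prb[Z^n\text{ is a clique},\,1\in D]\le3/(2n)$. Given $Z^n$, the instance $Z_1^{1-U_1}$ is a fresh draw of type $a_1$. So if each $\bar x_a$ is the payload of an independent draw of type $a$, the probability in (iii) is at most $3/(2n)$ on average. Some $\bar x$ attains this bound.

\emph{Second part.} We combine Shamir's secret sharing~\cite{shamir} with the pigeonhole labels of Hodkinson and Otto~\cite{ho}. Embed the tables in a finite field, and identify the types with distinct nonzero field elements. For a polynomial $h$ of degree at most $N$ such that $h(0)$ is a table, let
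\[
\mathcal F_h=\{(a,y,h(a)):(a,y)\text{ fits }h(0)\}.
\]
A tag contains a field element, its \emph{share}, so each instance has a triple (type, payload, share). Call a set $X$ of triples \emph{inconsistent} if it lies in no $\mathcal F_h$. Such a set has at least two elements. For each inconsistent $X$ containing its triple, an instance also carries a color in $[|X|-1]$. Two instances pass if their colors differ for every inconsistent $X$ containing both triples. By the pigeonhole principle, the triples of any clique lie in some $\mathcal F_h$.

To tag for a table $x$, draw $h$ uniformly with $h(0)=x$ and use the shares $h(a)$. Independently for each inconsistent $X$, color the proper subset $X\cap\mathcal F_h$ by a uniformly random injection. This gives (i). The shares of $N$ distinct types are uniform whatever $x$ is. Given these shares, the observed colors are independent uniform injections. This gives (ii).

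Let $\mathcal G$ be the set of instances whose neighborhood has $P_Z$-mass at least $7/8$. Suppose first that no two members of $\mathcal G$ conflict. Let $\bar x_a$ be the payload of a member of $\mathcal G$ of type $a$, if there is one. The event in (iii) then forces $Z_1\notin\mathcal G$, so its probability is at most $(7/8)^{n-1}\le2e^{-n^2/(16N)}$.

Otherwise, two members of $\mathcal G$ conflict. Their common neighborhood $\mathcal H$ has mass at least $3/4$. It contains no clique of size $N+1$, because the shares of such a clique would determine $h$, and both conflicting instances would fit $h(0)$.

It follows that $t\le N$ i.i.d.\ draws from $\mathcal H$ form a clique with probability at most $\prod_{j<t}(1-j/N)$. This is Zykov's symmetrization argument. The probability is affine under transfers of mass between nonadjacent vertices, so it is maximized by a distribution supported on a clique. On a clique it is maximized by the uniform distribution.

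By Hoeffding's inequality, at least $n/2$ of the samples fall in $\mathcal H$, except with probability $e^{-n/8}$. So $Z^n$ is a clique with probability at most $e^{-n/8}+e^{-n^2/(16N)}\le2e^{-n^2/(16N)}$, and any $\bar x$ will do.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
The algorithm draws a uniform position $j\in[J]$. If $Z^n$ is a clique, it outputs the \emph{record} $(j,(a_i,y_{i,j})_{i\le r})$, whose $r$ types are distinct. Otherwise it outputs a null hypothesis.

Fix $P_Z$ and take $\bar x$ from Lemma~\ref{lem:graph}. Given $j$, describe a record by its types, by flags showing which symbols differ from $\bar x$, and by the differing symbols. For each $i\le r$, the probability that a record is output and its $i$th symbol differs is at most $2/J+2/J$. The first term comes from (iii), and the second from payloads within distance two of $\bar x$. Thus
\[
I(W;Z^n)\le H(W|j)\le r\log(2q+1)+\frac{4r}J\log g\le k.
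\]

For (a), draw a uniform table $x$ and its tagging. The \emph{clean} distribution picks a uniform type $a$ and returns $(a,x_a)$ with its tag. Under it, $W$ is a record that agrees with $x$ with probability at least $15/16$. Hence $V$ is such a record with probability at least $7/16$.

Let $\mathcal D$ be the event that the $N$ sampled types are distinct. It has probability at least $15/16$. On $\mathcal D$, property (ii) shows that the rows of $x$ at unseen types are uniform given the sample. A record that mentions an unseen type therefore agrees with $x$ with probability at most $1/g\le1/32$. Call a record with position $j$ \emph{copied} if each of its $r$ pairs equals $(a_i,y_{i,j})$ for some $i\le N$. We conclude that
\[
\Prb[\mathcal D,\ V\text{ is a copied record}]\ge\tfrac7{16}-\tfrac1{16}-\tfrac1{32}>\tfrac14.
\]

Next, draw in addition a uniform $j^*\in[J]$. The \emph{noisy} distribution picks a uniform type $a$, replaces symbol $j^*$ of $x_a$ by a fresh uniform symbol, and attaches the tag of the resulting pair. Given distinct types and any value of $j^*$, the $N$ payloads are independent and uniform. By (ii), the sample then has the same law as in the clean experiment.

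Hence $V$ is a copied record with position $j^*$ with probability at least $1/(4J)$. Call this event $E$. Fix $x$, the tagging and $j^*$ so that $\Prb[E]\ge1/(4J)$, and let $P_Z$ be the corresponding noisy distribution.

A fixed record with position $j^*$ is copied from an independent sample with probability at most $(N/(qg))^r\le g^{-r}/8$. The strong converse inequality $P[E]\le P[\log(dP/dQ)>\gamma]+e^\gamma Q[E]$, used as in~\cite{hd}, gives
\[
\frac1{4J}\le\Prb[\imath(V,Z^N)>\gamma]+\frac{e^\gamma}{8g^r}.
\]
Choosing $\gamma=r\log g-\log J\ge kJ/12$ proves (a).

For (b), a release rule satisfies the assumption of (a), so we may use the same $P_Z$ and $E$. Let $\ell(w,z)=\sigma\sqrt{2\log g}$ if $w$ is a record with position $j^*$ and the pair $(a,y_{j^*})$ of $z$ occurs in $w$. Let $\ell(w,z)=0$ otherwise.

For such a record, $\ell(w,Z)$ is a multiple of a Bernoulli variable with mean $p=r/(qg)$. By the Kearns--Saul inequality~\cite{ks}, this Bernoulli variable is subgaussian with variance proxy
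\[
\frac{1-2p}{2\log((1-p)/p)}\le\frac1{2\log g}.
\]
So $\ell$ is $\sigma$-subgaussian. On $E$, the first $r$ training samples have nonzero loss. Since $p\le r/(2n)$,
\[
\gen(W,Z^n)\ge\sigma\sqrt{2\log g}\,\frac r{2n}\ge\frac{\sigma\sqrt{rkJ}}{5n}.
\]
\end{IEEEproof}

\subsection{$\alpha$-Mutual Information}

Our last converse concerns partial concept classes~\cite{alon}. These are families of binary classifiers that may be undefined on some instances. A distribution is realizable if it is supported on the examples labeled by one member of the class. A learner may output any classifier.

\begin{thm}\label{thm:alpha}
Let $2\le r\le N$, $\alpha>r/(r-1)$ and $L>0$. There is a finite partial concept class with the following properties.
\begin{enumerate}
\item[(a)] For every $n$, some learner on $n$ samples has information at most $r\log(32N^2+2)$, and has expected error at most $r/(n+1)$ on every realizable distribution.
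\item[(b)] Every learner on $N$ samples with expected error at most $1/4$ on all realizable distributions has $I_\alpha>L$ under some, not necessarily realizable, distribution.
\end{enumerate}
\end{thm}

To compare with~\eqref{eq:alpha}, let $\beta=1-1/\alpha$ and $r=\lfloor1/\beta\rfloor+1\le2/\beta$. If $r\le N\le e^{\beta k/4}/6$, the learner in (a) has information at most $k$. For $n\ge16/\beta$ and $\eta\le1/8$, a release rule turns it into a learner with error at most $1/4$, where $\bot$ is read as a constant classifier. By (b), no bound on $I_\alpha$ that is independent of the alphabets can hold. The exponent in~\eqref{eq:alpha} is thus optimal up to a constant.

\begin{IEEEproof}
As in Bun's separation of private from online learning~\cite{bunsep}, some examples will unlock the labels of others. Let $q=8N^2$ and let $g$ be a large integer. A \emph{key} is a pair $(T,v)$, where $T\subseteq[q]$ has $r$ elements and $v\in\mathbb Z_g^T$ has sum zero. A concept consists of labels $y\in\{\pm1\}^q$ and one key $(T,x_T)$ for each $T$.

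An instance has a type $a\in[q]$, a share $u_T\in\mathbb Z_g$ for each $T\ni a$, and a sign $b_{T,v}$ for each key with $a\notin T$. The concept labels this instance $y_a$ if
\[
u_T=x_{T,a}\ \text{ for all }T\ni a\qquad\text{and}\qquad b_{T,x_T}=y_a\ \text{ for all }T\not\ni a.
\]
Otherwise it is undefined there.

(a) The learner keeps the first example of each of the first $r$ types that appear, or of all types if there are fewer. It stores their types and labels. If there are $r$ types, forming a set $T$, and their shares $v$ for $T$ sum to zero, it also stores the key $(T,v)$. It predicts the stored label on a stored type. On any other type it predicts $b_{T,v}$, or $+1$ if it has no key.

On realizable data, the learner errs only if fewer than $r$ types have appeared and the test type is new. By exchangeability, this has probability at most $r/(n+1)$.

Under any distribution, the stored types and labels take at most $(2q+1)^r$ values. Given $T$, the $r$ kept examples are independent. The entropy of a function of independent variables is at most the sum of its conditional entropies given all variables but one. Given all kept examples but one, the key is either absent or determined. So its entropy given $T$ is at most $r\log2$, and $H(W)\le r\log(4q+2)$.

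(b) Draw a uniform concept. Generate examples with uniform types and with all unconstrained signs uniform. Let $f$ be the learned classifier. Let $f_a$ be its restriction to type $a$ and the correct shares, viewed as a function of the signs, with Fourier coefficients $\hat f_a(S)$. For a family $\mathcal T$ of $r$-sets that avoid $a$, write $S_{\mathcal T}=\{(T,x_T):T\in\mathcal T\}$. The correlation between $f$ and the label on type $a$ equals
\[
\sum_{\mathcal T}y_a^{|\mathcal T|+1}\hat f_a(S_{\mathcal T}).
\]

The expected correlation is at least $1/2$. The event that the $N$ training types and the test type $a$ are all distinct has probability at least $7/8$, so it contributes at least $3/8$. On this event $y_a$ is a uniform sign independent of $f_a$, and the term $\mathcal T=\emptyset$ averages to zero.

Let $\mathcal D$ be the event that the training types are distinct. The number of pairs $(a,\mathcal T)$ does not depend on $g$. Hence there are a type $a$ and a nonempty $\mathcal T$ with
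\[
\E\big[1_{\mathcal D}\,\hat f_a(S_{\mathcal T})^2\big]\ge\epsilon,
\]
where $\epsilon>0$ depends only on $q$ and $r$. Choose $T\in\mathcal T$. Fix $y$ and all keys other than $x_T$ so that this inequality still holds on average over $x_T$.

We now post-process $f$. Draw a set $S$ with probability $\hat f_a(S)^2$. Output $v$ if $(T,v)$ is the only key in $S$ with first component $T$, and a dummy symbol otherwise. Since $a\notin T$, this procedure does not depend on $x_T$. Let $B$ be its composition with the learner, and let $P_v$ be the data distribution when $x_T=v$. There are $g^{r-1}$ values of $v$, so
\[
\sum_v\E_{P_v^N}\big[1_{\mathcal D}\,B(v|Z^N)\big]\ge\epsilon g^{r-1}.
\]

Define $P_*$ like $P_v$, except that the share $u_T$ and all signs $b_{T,\cdot}$ are drawn uniformly in each example. This distribution does not depend on $v$. The ratio $P_v/P_*$ is at most $g$ on types in $T$ and at most $2$ on other types. Thus $P_v^N\le2^Ng^rP_*^N$ on $\mathcal D$. With norms taken under $P_*^N$, Jensen's inequality gives
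\[
\sum_v\|B(v|\cdot)\|_\alpha\ge(2^Ng^r)^{-1/\alpha}\sum_v\E_{P_v^N}\big[1_{\mathcal D}\,B(v|Z^N)\big]\ge\epsilon\,2^{-N}g^{\,r-1-r/\alpha}.
\]
The exponent of $g$ is positive. Since $I_\alpha$ cannot increase under post-processing, a sufficiently large $g$ proves (b).
\end{IEEEproof}

\end{document}
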